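\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{Ass}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Non-Convex Over-the-Air Federated Learning with Randomly Silent Devices: The Minimax Bias Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air (OTA) federated learning (FL) can lower the variance of its updates by leaving out devices with weak channels, at the price of a bias. When $k$ of $N$ devices with gradient dissimilarity $\kappa$ are left out, the existing non-convex analysis charges order $\kappa^2k/N$ for this bias, as if an adversary had chosen them. If path loss is independent of the data, the mean-square gradient error at any fixed model is about $N$ times smaller, which suggests that bias is nearly free. We show that it is not. Our converse holds for every protocol, even if the server knows the objectives of all remaining devices exactly. For $L$-smooth objectives with initial gap $\Delta$, randomly silent devices are as harmful as adversarially chosen ones, up to logarithmic factors, whenever the worst-case squared bias is at most $L\Delta/N$. A design with time-varying participation shows that this threshold is sharp. Under mean-square smoothness $\bar L$ with $\kappa^2\le\bar L\Delta$, we determine the dimension-free minimax floor on the squared gradient norm for every $k\le N/2$: it is $\tilde\Theta(\min\{\kappa^2k/N,(\kappa\bar L\Delta/N)^{2/3}\})$. In normalized units, losing $N^{1/3}$ random devices then costs as much as losing half of the network.
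\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices and a parameter server (PS) seek a model $\w\in\mathbb R^d$ for the objective
\begin{equation}
F(\w)\triangleq\frac1N\sum_{m\in[N]}f_m(\w),\tag{P}
\end{equation}
where $f_m$ is known only to device $m$. For non-convex objectives the usual goal is a small gradient $\nabla F$. Over-the-air (OTA) aggregation lets the wireless channel add the local gradients \cite{yang,zhu}. Equal weighting requires every device to match the received amplitude of the weakest one, so a common remedy is to schedule only the devices in the cell interior \cite{zhu}.

Ul Abrar and Michelusi \cite{source,journal} quantified the cost of such designs. For time-invariant participation levels $\{p_m\}$ and gradient dissimilarity $\kappa$, their stationarity bound contains the bias term $2N\kappa^2\sum_m(p_m-1/N)^2$, which their power control trades against variance. This term allows the weak channels to belong to the most unusual datasets. Often, however, the location of a device has nothing to do with its data. Averaging over the placement then removes the factor $N$ at every fixed model. If the same gain held at the trained model, this power control would be penalizing bias $N$ times too heavily.

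Earlier work does not decide the matter. Bias can be removed when every device is heard at a positive rate \cite{xiang}, and the floor in \cite{morishita} is an upper bound for a given algorithm under selection bias. The converses in \cite{jmt,jha} concern channel noise and convex objectives. Generalization to unseen clients \cite{yuan} and the sample complexity of stationarity \cite{foster,arora} are studied for independent samples, whereas here the PS may hear all devices but one. Oracle lower bounds \cite{carmon,arjevani} count queries, so they give no floor for a PS that may query its devices forever.

We study the smallest error that any protocol can reach when a uniformly random set of $k$ devices is never heard. Under the assumptions of \cite{source}, we find the threshold on $k$ below which random placement gains at most a polylogarithmic factor over the worst case. Under mean-square smoothness we find the floor for all $k\le N/2$, up to such a factor. The main step is the converse. It combines replicated secret sharing \cite{ito} with the square-free complexes of Januszkiewicz and \'Swi\k{a}tkowski \cite{js}, which Brukhim et al.\ \cite{brukhim} brought to learning theory to study multiclass classification. Their role here is to enforce bounded gradient dissimilarity. We also use a chain in the spirit of \cite{carmon} and a rescaling suggested by Bourgain's embedding of trees \cite{bourgain}.

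\textit{Notation}: We write $[N]=\{1,\dots,N\}$ and $\ell=1+\ln N$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\tilde\Theta$ hides such constants and powers of $\ell$. All vector norms are Euclidean.

\section{System Model and the Bias Floor}
\subsection{Over-the-air aggregation with silent devices}
In round $t$, the PS receives
\begin{equation}
\mathbf y_t=\sum_{m\in\mathcal S}h_{m,t}\mathbf x_{m,t}+\mathbf z_t,
\end{equation}
where $h_{m,t}$ is a fading coefficient, $\mathbf x_{m,t}$ is the transmitted signal and $\mathbf z_t$ is noise. The devices in $\mathcal U=[N]\setminus\mathcal S$ are \emph{silent}: they have the $k$ weakest average gains and are out of coverage or never scheduled. We take $1\le k\le N/2$ and put $\theta=k/N$. Datasets are assigned to locations by a uniformly random permutation, so $\mathcal U$ is a uniformly random $k$-subset of $[N]$.

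Let $F_{\mathcal S}$ be the average of $f_m$ over $\mathcal S$. With equal participation on $\mathcal S$, the bias bound of \cite{source} reads
\begin{equation}
\|\nabla F_{\mathcal S}(\w)-\nabla F(\w)\|^2\le\frac{\kappa^2k}{N-k}.\label{worst}
\end{equation}
For a model $\w$ that does not depend on $\mathcal U$, the variance formula for sampling without replacement gives
\begin{equation}
\E\|\nabla F_{\mathcal S}(\w)-\nabla F(\w)\|^2\le\frac{\kappa^2k}{(N-k)(N-1)}.\label{avg}
\end{equation}
If the $f_m$ are $\mu$-strongly convex and $L$-smooth, this gain survives training. Indeed, the minimizers $\w_{\mathcal S}$ of $F_{\mathcal S}$ and $\w^*$ of $F$ satisfy $\|\nabla F(\w_{\mathcal S})\|\le(L/\mu)\|\nabla F_{\mathcal S}(\w^*)\|$, and \eqref{avg} applies at $\w^*$.

\subsection{The minimax bias floor}
To isolate bias from variance, we let the PS know $\mathcal U$ and the entire functions $\{f_m\}_{m\in\mathcal S}$. A \emph{protocol} is any randomized map from this information to a model $\hat\w$. This covers every choice of power control, coding, local training and number of rounds. The bias floor is
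\begin{equation}
\mathcal E(k)\triangleq\sup_d\ \inf_{\text{protocols}}\ \sup_{\{f_m\}}\ \E\|\nabla F(\hat\w)\|^2.
\end{equation}
The objectives satisfy the assumptions below and are fixed \emph{before} $\mathcal U$ is drawn.

\section{Bias-Floor Analysis and Participation Design}
The following conditions hold for all $m\in[N]$ and $\w,\w'\in\mathbb R^d$.
\begin{Ass}
Each $f_m$ is $L$-smooth, and $f_m(\mathbf 0)-\inf f_m\le\Delta$. Moreover, for a given $\bar L\le L$,
\[
\frac1N\sum_m\|\nabla f_m(\w)-\nabla f_m(\w')\|^2\le\bar L^2\|\w-\w'\|^2.
\]
\end{Ass}
\begin{Ass}
$\|\nabla f_m(\w)\|\le G$.
\end{Ass}
\begin{Ass}
$\frac1N\sum_m\|\nabla f_m(\w)-\nabla F(\w)\|^2\le\kappa^2$.
\end{Ass}
Taking $\bar L=L$ gives the setting of \cite{source} with exact local gradients. Taking $L=G=\infty$ gives the bounded-variance, mean-square smooth class used in variance reduction \cite{arjevani}, with the gap bounded for each device. Define
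\begin{equation}
B\triangleq\min\{\theta G,\sqrt\theta\,\kappa\},\qquad\delta\triangleq\min\{\theta L,\sqrt\theta\,\bar L\}.
\end{equation}
These measure the gradient and the curvature that $k$ devices can hide from the PS.

\subsection{Main Results}
\begin{theorem}[Converse]\label{lower}
Under Assumptions 1--3, for all $1\le k\le N/2$,
\begin{equation}
\mathcal E(k)\ge\frac{c}{\ell^{13}}\min\Big\{B^2,\ \frac{\delta\Delta}{k}\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}[Achievability]\label{upper}
Under Assumptions 1--3, if $\kappa^2\le\bar L\Delta$, then
\begin{equation}
\mathcal E(k)\le C\min\Big\{B^2,\ \Big(\frac{B\delta\Delta}{k}\Big)^{2/3}\Big\}.
\end{equation}
The bound $CB^2$ is achievable even for an adversarial silent set.
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa^2\le\bar L\Delta$ and $1\le k\le N/2$.

(i) In the setting of \cite{source} ($\bar L=L$), put $k_0=\max\{L\Delta/\kappa^2,\sqrt{NL\Delta}/G\}$. Then
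\[
\mathcal E(k)=\tilde\Theta(B^2)\quad\text{for }k\le k_0,\qquad
\mathcal E(k)\le C(k_0/k)^{2/3}B^2\quad\text{for }k\ge k_0.
\]

(ii) Under mean-square smoothness ($L=G=\infty$),
\begin{equation}
\mathcal E(k)=\tilde\Theta\Big(\min\Big\{\underbrace{\frac{\kappa^2k}{N}}_{\text{worst-case bias}},\ \underbrace{\Big(\frac{\kappa\bar L\Delta}{N}\Big)^{2/3}}_{\text{plateau}}\Big\}\Big).\label{law}
\end{equation}
\end{corollary}
\noindent The proofs are in the Appendix. The condition $\kappa^2\le\bar L\Delta$ is natural: when $\bar L=L$, Assumption 1 already bounds the squared dissimilarity at the initial model by $2L\Delta$.

Part (i) says that for $k\le k_0$, equivalently $B^2\le L\Delta/N$, no protocol gains more than a polylogarithmic factor from random placement. If also $G\ge\kappa/\sqrt\theta$, then $B^2=\kappa^2k/N$, so the factor $N$ in the bias term of \cite{source} is necessary. This already happens with a single random silent device. For smaller $G$, the worst-case squared bias is itself only of order $G^2k^2/N^2$, and that value is necessary. Part (ii) shows that the floor follows the worst case up to $k=N^{1/3}(\bar L\Delta/\kappa^2)^{2/3}$ and then stops growing.

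The converse works as follows. Every set of $k$ devices holds one secret, and every nearly stationary model encodes all $\binom Nk$ secrets. Whichever set is silent, the PS lacks exactly one secret. When that secret is wrong, its holders must object with gradients of size about $\kappa\sqrt{N/k}$. The difficulty is that Assumption 3 also applies at models where many secrets are wrong, so the devices cannot all object this strongly. They also cannot learn each other's secrets. A square-free complex lets each device bound the total disagreement from its own secrets, well enough to scale down its objection. Finally, one wrong secret is only a $1/\binom Nk$ fraction of the whole. We magnify it by repeated tensor squaring, which takes $O(k\log N)$ stages and produces the term $\delta\Delta/k$.

\subsection{Participation design}\label{design}
If $\delta\Delta\ge kB^2$, the PS returns any model with $\|\nabla F_{\mathcal S}(\hat\w)\|\le B$. Otherwise it holds back a \emph{reserve} of $k$ distinct devices $m_1,\dots,m_k$, drawn uniformly from $\mathcal S$, and admits them one at a time as stand-ins for the silent ones. Write
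\[
\mathcal R=\mathcal U\cup\{m_1,\dots,m_k\},\qquad\Psi=\frac1N\sum_{m\in\mathcal R}f_m,\qquad F_{\rm c}=F-\Psi.
\]
The PS knows $F_{\rm c}$. It estimates $\Psi$ by Raj's estimator for ordered samples \cite{raj},
\[
\Psi_t=\frac1N\Big(\sum_{i<t}f_{m_i}+(2k-t+1)f_{m_t}\Big),\qquad t\in[k].
\]
Set $\beta=(\delta\Delta/(kB^2))^{2/3}$, $\mu=16\delta/\sqrt\beta$ and $t_0=\lceil k/2\rceil$. Start from $\w_{t_0}=\mathbf 0$ and $\mathbf v_{t_0}=t_0^{-1}\sum_{t\le t_0}\nabla\Psi_t(\mathbf 0)$, and iterate
\begin{align}
\w_{t+1}&\in\arg\min_{\w}\Big\{F_{\rm c}(\w)+\langle\mathbf v_t,\w\rangle+\frac\mu2\|\w-\w_t\|^2\Big\},&&t_0\le t\le k,\label{prox}\\
\mathbf v_t&=\nabla\Psi_t(\w_t)+(1-\beta)\big(\mathbf v_{t-1}-\nabla\Psi_t(\w_{t-1})\big),&&t_0<t\le k.\label{storm}
\end{align}
The output is uniform on $\w_{t_0+1},\dots,\w_{k+1}$. Recursion \eqref{storm} is the STORM estimator \cite{storm}, which was combined with proximal steps in \cite{spam}. We apply it to only $2k$ devices, so that $B$ and $\delta$ replace $\kappa$ and $L$ in its error.

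\section{Numerical Illustration}
Table~\ref{tab} evaluates the bounds for $\kappa=\bar L=\Delta=1$ and $L=G=\infty$. It lists orders in $N$ and involves no simulation. With a fixed condition number, strongly convex learning gains a factor $N$ from random placement for every $k$. Non-convex learning gains no power of $N$ until $k=N^{1/3}$. Beyond that point, further weak devices can be dropped without changing the order of the floor.

\begin{table}[h]
\centering
\caption{Squared gradient norm, up to constants and logarithms.}\label{tab}
\begin{tabular}{lcccc}
\hline
Number of silent devices $k$ & $1$ & $N^{1/3}$ & $N^{2/3}$ & $N/2$\\
\hline
Worst-case placement, bound \eqref{worst} & $N^{-1}$ & $N^{-2/3}$ & $N^{-1/3}$ & $1$\\
Random placement, strongly convex, bound \eqref{avg} & $N^{-2}$ & $N^{-5/3}$ & $N^{-4/3}$ & $N^{-1}$\\
Random placement, non-convex, floor \eqref{law} & $N^{-1}$ & $N^{-2/3}$ & $N^{-2/3}$ & $N^{-2/3}$\\
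\hline
\end{tabular}
\end{table}

\section{Conclusion}
Independence between channels and data does not make the bias of non-convex OTA-FL negligible. Below an explicit threshold, the worst-case bias is unavoidable for every protocol, up to logarithms. Above it, a reserve of devices admitted over time does better.

The results have several limits. Under individual smoothness and for $k\gg k_0$, we only place the floor between $c\ell^{-13}L\Delta/N$ and $C(BL\Delta/N)^{2/3}$. The logarithmic factor is not optimized. The hard instances have finite but very large dimension and use correlated local objectives, so the converse concerns dimension-free guarantees such as that of \cite{source}. It does not cover weak devices that keep a positive participation level for an unlimited time.

\appendices
\section{Proof of Theorem \ref{lower}}
Symbols introduced here are local to this appendix. A bar over a function denotes its average over $m\in[N]$. Call nonnegative numbers $(t_m)_{m\in[N]}$ \emph{admissible} if
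\[
\max_mt_m\le C/\theta,\qquad\frac1N\sum_mt_m^2\le C/\theta.
\]
We use two published results.

\begin{fact}[\cite{js}, in the form stated in \cite{brukhim}]\label{fjs}
For every integer $W\ge2$ there are a finite group $\Gamma$ and subgroups $\Gamma_1,\dots,\Gamma_W$ with two properties. First, $\bigcap_{b\ne a}\Gamma_b\not\subseteq\Gamma_a$ for each $a$. Second, the graph on the cosets $g\Gamma_a$, in which distinct cosets are adjacent when they intersect, has no induced $4$-cycle.
\end{fact}

\begin{fact}[Lasry--Lions regularization \cite{ll}, followed by mollification]\label{fll}
For each bounded $1$-Lipschitz $\rho:\mathbb R^n\to\mathbb R$ there is a smooth $\tilde\rho$ with $|\tilde\rho-\rho|\le1$, $\|\nabla\tilde\rho\|\le1$ and $\|\nabla^2\tilde\rho\|\le C$, where $C$ does not depend on $n$.
\end{fact}

\subsection{The secrets}
Apply Fact~\ref{fjs} with $W=\binom Nk$, and index the subgroups by the $k$-subsets $a\subseteq[N]$. A \emph{configuration} is a tuple $\sigma=(g\Gamma_a)_a$ with $g\in\Gamma$. Its entries are the secrets, and any two of them intersect. The \emph{view} of device $m$ is $(\sigma_a)_{a\ni m}$. Put $\mathcal D(\sigma,\tau)=\{a:\sigma_a\ne\tau_a\}$.

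\begin{lemma}\label{comb}
(a) For all $\sigma$ and $a$, some configuration $\sigma'$ has $\mathcal D(\sigma,\sigma')=\{a\}$.

(b) Every nonempty $\mathcal A\subseteq\mathcal D(\sigma,\tau)$ contains an $a^*$ such that each configuration $\sigma'$ with $\sigma'_{a^*}=\sigma_{a^*}$ satisfies $\mathcal A\subseteq\mathcal D(\sigma',\tau)$.
\end{lemma}
\begin{proof}
For (a), replace $g$ by $gg'$ with $g'\in\bigcap_{b\ne a}\Gamma_b\setminus\Gamma_a$.

For (b), let $M_a=\{b:\sigma_a\cap\tau_b=\emptyset\}$. Then $a\in M_a$ for $a\in\mathcal A$. If $b\in M_a\setminus M_{a'}$ and $b'\in M_{a'}\setminus M_a$, then $\sigma_a,\sigma_{a'},\tau_b,\tau_{b'}$ is an induced $4$-cycle. Hence the sets $M_a$ are nested, and the largest one with $a\in\mathcal A$, say $M_{a^*}$, contains $\mathcal A$. For $b\in M_{a^*}$, the coset $\sigma'_b$ meets $\sigma'_{a^*}=\sigma_{a^*}$ while $\tau_b$ does not. So $\sigma'_b\ne\tau_b$.
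\end{proof}

\subsection{Sharing a potential well among the devices}
Let $\mathbb R^n=\bigoplus_a\mathbb R^{\Gamma/\Gamma_a}$ and fix a scale $t>0$. Let $u^\sigma\in\mathbb R^n$ have block $a$ equal to $t/\sqrt W$ times the basis vector of $\sigma_a$. Then
\begin{equation}
\|u^\sigma\|=t,\qquad\|u^\sigma-u^\tau\|^2=2t^2|\mathcal D(\sigma,\tau)|/W.\label{dist}
\end{equation}
Let $P_m$ project onto the blocks $a\ni m$, so that $\sum_mP_m=kI$.

\begin{lemma}\label{well}
There are smooth $g_m:\mathbb R^n\to[0,\infty)$, each depending on $\sigma$ only through the view of $m$, such that:

(a) $\bar g(u)=\|u-u^\sigma\|^2$ if $\|u-u^\sigma\|\le1$, and $\bar g(u)\ge c$ otherwise;

(b) $\bar g+\|\nabla\bar g\|\le C\ell$;

(c) the numbers $g_m(u)+\|\nabla g_m(u)\|+\|\nabla^2g_m(u)v\|$ are admissible for every $u$ and unit $v$.
\end{lemma}
\begin{proof}
Define
\[
e_m(u,u')=\min\{1,\|P_m(u-u')\|^2\},\qquad\mathsf d(u,u')=\Big(\frac1k\sum_me_m(u,u')\Big)^{1/2}.
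\]
Each $\sqrt{e_m}$ satisfies the triangle inequality, so $\mathsf d$ does too. Also $\mathsf d\le\sqrt N$ and
\begin{equation}
\min\{1,\|u-u'\|\}\le\mathsf d(u,u')\le\|u-u'\|,\label{metric}
\end{equation}
where the first inequality uses $e_m\ge\|P_m(u-u')\|^2/\max\{1,\|u-u'\|^2\}$.

Let $\rho_m(u)$ be the minimum of $\mathsf d(u,u^{\sigma'})$ over the configurations $\sigma'$ that give device $m$ the same view as $\sigma$. It is $1$-Lipschitz and at most $\mathsf d(u,u^\sigma)$. The central estimate is
\begin{equation}
\sum_{m:\ \rho_m(u)\le r}e_m(u,u^\sigma)\le9kr^2\qquad\text{for all $u$ and }r\ge0.\label{count}
\end{equation}
To prove it, let $\mathcal I$ be the index set of the sum, assumed nonempty. For $m\in\mathcal I$ let $\sigma^m$ attain $\rho_m(u)$, and let $\tau$ be any one of these configurations. Then $\mathsf d(u,u^\tau)\le r$ and $\mathsf d(u^\tau,u^{\sigma^m})\le2r$.

Let $\mathcal A$ consist of the $a\in\mathcal D(\sigma,\tau)$ that meet $\mathcal I$. If $\mathcal A$ is nonempty, take $a^*$ from Lemma~\ref{comb}(b) and $m^*\in a^*\cap\mathcal I$. Since $\sigma^{m^*}$ agrees with $\sigma$ at $a^*$, it differs from $\tau$ on all of $\mathcal A$. Thus $e_m(u^\tau,u^\sigma)\le e_m(u^\tau,u^{\sigma^{m^*}})$ for every $m\in\mathcal I$, and
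\[
\sum_{m\in\mathcal I}e_m(u^\tau,u^\sigma)\le4kr^2.
\]
If $\mathcal A$ is empty, this sum is zero. Minkowski's inequality now gives \eqref{count}.

Fix a smooth nondecreasing $\phi:[0,\infty)\to[0,2]$ that is the identity on $[0,1]$ and constant on $[3,\infty)$. Fix a smooth nonincreasing $\omega>0$ with $\omega(r)=1$ for $r\le2$ and $\omega(r)=4/r^2$ for $r\ge4$. Then $|\omega'|+|\omega''|\le C\omega$. With $\tilde\rho_m$ from Fact~\ref{fll}, set
\[
\omega_m=\omega(\tilde\rho_m(u)),\qquad\psi_m=\phi(\|P_m(u-u^\sigma)\|^2),\qquad g_m=\frac Nk\,\omega_m\psi_m.
\]
These depend only on the view of $m$. Abbreviate $e_m=e_m(u,u^\sigma)$ and $\mathsf d=\mathsf d(u,u^\sigma)$, and note that $e_m\le\psi_m\le2e_m$.

If $\|u-u^\sigma\|\le1$, then every $\omega_m=1$ and $\bar g=\|u-u^\sigma\|^2$. Otherwise $\mathsf d\ge1$ by \eqref{metric}, and $\bar g\ge\omega(\mathsf d+1)\mathsf d^2\ge c$. This proves (a).

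We have $\omega_m\le C/(1+\rho_m^2)$. Split the devices into the groups $\rho_m\le1$ and $2^{i-1}<\rho_m\le2^i$, of which at most $C\ell$ are nonempty. Applying \eqref{count} to each group gives
\begin{equation}
\sum_m\omega_m^2e_m\le Ck,\qquad\sum_m\omega_me_m\le Ck\ell.\label{dyadic}
\end{equation}
The vector $\nabla\psi_m$ lies in the range of $P_m$ and has norm at most $C\sqrt{e_m}$. Each block belongs to $k$ devices, so
\[
\Big\|\sum_m\omega_m\nabla\psi_m\Big\|^2\le k\sum_m\omega_m^2\|\nabla\psi_m\|^2\le Ck^2.
\]
Together with $\|\nabla\omega_m\|+\|\nabla^2\omega_m\|\le C\omega_m$ and \eqref{dyadic}, this proves (b).

Finally, $\|\nabla^2\psi_mv\|\le C\|P_mv\|$, so the number in (c) is at most $C(N/k)(\omega_m\sqrt{e_m}+\|P_mv\|)$. Use \eqref{dyadic} and $\sum_m\|P_mv\|^2=k$.
\end{proof}

\subsection{Lifting the well to a cone}
Let $\mathcal H$ be the reproducing kernel Hilbert space with feature map $\Phi$ satisfying $\langle\Phi(u),\Phi(u')\rangle=e^{-\|u-u'\|^2/2}$. Differentiating the kernel shows that $D\Phi(u)$ is an isometry and that $D^2\Phi,D^3\Phi$ have operator norms at most $C$.

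Put $p=\Phi(u^\sigma)$. We write $z\ne0$ as $z=r(p\cos\alpha+p^\perp\sin\alpha)$, where $r=\|z\|$, $\alpha\in[0,\pi]$, and $p^\perp$ is a unit vector orthogonal to $p$. Derivatives in $r$ and $\alpha$ keep $p^\perp$ fixed.

\begin{lemma}\label{cone}
There are $V_m:\mathcal H\to[0,\infty)$, each depending only on the view of $m$, that are positively $2$-homogeneous, continuously differentiable, and smooth away from $0$, such that:

(a) the numbers $\|\nabla V_m(z)\|/\|z\|+\|\nabla^2V_m(z)v\|$ are admissible for $z\ne0$ and unit $v$, and $\|\nabla\bar V(z)\|\le C\ell\|z\|$;

(b) writing $\bar V=r^2Q(\alpha)$, there is an absolute $\alpha_0\in(0,1)$ such that, for every $p^\perp$,
\[
Q(\alpha)\le C\alpha\ \text{ and }\ Q'(\alpha)\ge c\alpha\quad(\alpha\le\alpha_0),\qquad Q(\alpha)\ge c\quad(\alpha\ge\alpha_0).
\]
\end{lemma}
\begin{proof}
Let $c_0$ be a small absolute constant and suppose $\|z-\Phi(u_0)\|<c_0$. Every $u$ with $\|z-\Phi(u)\|<c_0$ lies within $3c_0$ of $u_0$. On that ball, the Hessian of $\frac12\|z-\Phi(u)\|^2$ equals $I-\langle z-\Phi(u),D^2\Phi(u)\rangle\succeq I/2$. So there is a unique minimizer $\Pi(z)$. By the implicit function theorem, $\Pi$ is smooth on the $c_0$-neighborhood of $\Phi(\mathbb R^n)$, with first and second derivatives bounded by $C$.

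Let $q(z)=\|z-\Phi(\Pi z)\|^2$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,c_0^2/4]$ and to $0$ on $[c_0^2/2,\infty)$. For unit $z$ in the neighborhood, set
\[
V_m(z)=\chi(q(z))\big[g_m(\Pi z)+q(z)\big]+1-\chi(q(z)).
\]
Set $V_m=1$ at all other unit vectors, and extend $2$-homogeneously. Since $\Pi$ does not depend on $m$, part (a) follows from Lemma~\ref{well}(b),(c) and the chain rule.

For unit $z$ in the neighborhood, put $T=(\Pi z-u^\sigma,\ z-\Phi(\Pi z))$. As $\Phi$ is $1$-Lipschitz, $\sqrt2\|T\|\ge\|z-p\|\ge c\alpha$. Lemma~\ref{well}(a) then gives $Q(\alpha)\ge c\alpha^2$ for all $\alpha$.

For small $\alpha$ we have $Q=\|T\|^2$, $T(0)=0$ and $\|T'\|+\|T''\|\le C$. Hence $Q\le C\alpha^2$ and $\|\alpha T'-T\|\le C\alpha^2$. It follows that $\alpha Q'\ge2\|T\|^2-C\alpha^3\ge c\alpha^2$ for $\alpha\le\alpha_0$, if $\alpha_0$ is small enough.
\end{proof}

\subsection{One stage}
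Restrict all functions to a finite-dimensional subspace $\mathcal Z\subset\mathcal H$ that contains $p$ and has dimension at least two. Gradients are now taken within $\mathcal Z$, and Lemma~\ref{cone} still holds. Choose an absolute constant $\lambda$ with $\lambda Q\ge2$ for $\alpha\ge\alpha_0$. Define
\begin{gather*}
U(r)=r^2-4\sqrt{1+r^2}+4,\qquad h(z)=\lambda\bar V(z)+U(\|z\|),\\
\mathsf s(z)=\frac{z}{\sqrt{1+\|z\|^2}},\qquad b(z)=\tfrac34\eta\gamma\langle\mathsf s(z/\gamma),p\rangle.
\end{gather*}
Here $\eta\in(0,1]$ and $\gamma=c_1\eta\ell^{-3}$, with $c_1\le1$ a small absolute constant. Direct calculation gives
\begin{gather*}
U(0)=0,\qquad U\ge-1,\qquad U'(r)\ge-2r,\qquad rU'(r)\ge r^2-4,\\
|U'(r)|\ge c\min\{r,|r-\sqrt3|\},\qquad U'(r)\le-0.8r\ \text{ for }r\le1.
\end{gather*}
The next lemma says that $h$ is stationary only at $0$ and $\sqrt3p$, and that the push $b$ removes the first of these points.

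\begin{lemma}\label{stage}
With constants independent of $\eta$:

(a) $\|\nabla h(z)\|\ge c\|z\|$ if $\|z\|\le1$, and $\|\nabla h(z)\|\ge c\|z-\sqrt3p\|$ if $\|z\|\ge1$;

(b) $\|\nabla h(z)-\nabla b(z)\|\ge c\gamma$ if $\|z\|\le1$.
\end{lemma}
\begin{proof}
We have $\partial_rh=2\lambda rQ+U'$ and $r^{-1}\partial_\alpha h=\lambda rQ'$.

(a) If $\alpha\ge\alpha_0$, then $\partial_rh\ge2r$. If $\alpha\le\alpha_0$, the angular derivative gives $r\alpha\le C\|\nabla h\|$, and then the radial derivative gives $|U'|\le C\|\nabla h\|$. Since $\|z-\sqrt3p\|\le r\alpha+|r-\sqrt3|$, in both cases $\|\nabla h\|\ge c\min\{\|z\|,\|z-\sqrt3p\|\}$. This implies (a).

(b) Put $\zeta=\|\nabla h-\nabla b\|$. By Lemma~\ref{cone}(a), we can choose $\iota=c/\ell\le1$ with $\iota\lambda|Q'|\le1$. Let $\xi=(\iota\sin\alpha_0)^{-1/2}$, so that $1\le\xi\le C\sqrt\ell$. There are three cases.

If $r\le\gamma\xi$, then $\langle\nabla b,p\rangle\ge\frac34\eta(1+\xi^2)^{-3/2}$, whereas $\|\nabla h\|\le C\ell\gamma\xi$. For small $c_1$ the second quantity is at most half the first, and $\zeta\ge c\gamma$.

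In the other two cases $\gamma\xi\le r\le1$, and we use $b=\frac34\eta\gamma\,r\cos\alpha/\sqrt{\gamma^2+r^2}$. If $\alpha\le\alpha_0$, then $\partial_\alpha b\le0$ gives $r\alpha\le C\zeta$. Also $\partial_rb\ge0$ gives $-\zeta\le Cr\alpha-0.8r$. Hence $\zeta\ge cr\ge c\gamma$.

If $\alpha\ge\alpha_0$, apply $\partial=\partial_r+(\iota/r)\partial_\alpha$. Then $\partial h\ge r$, while
\[
\partial b=\frac{3\eta\gamma}{4\sqrt{\gamma^2+r^2}}\Big(\frac{\cos\alpha}{1+r^2/\gamma^2}-\iota\sin\alpha\Big)\le0.
\]
Hence $\sqrt2\zeta\ge r\ge\gamma$.
\end{proof}

\subsection{The local objectives}
From now on $\eta$ is a small absolute constant, fixed in the proof of Lemma~\ref{decode}. Let
\[
J=\big\lceil\log_2\big(4W/(\eta\gamma)^2\big)\big\rceil\le Ck\ell.
\]
For $s=0,\dots,J$, apply the construction above at scale $t=2^{s/2}\eta\gamma$, and call the resulting objects $p_s,V_{m,s},h_s,b_s$. Let $\mathcal Z$ be spanned by $\Phi(0)$ and the vectors $p_s$ of \emph{all} configurations, so that $\mathcal Z$ does not depend on $\sigma$.

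The families $\Phi(\sqrt2u)$ and $\Phi(u)\otimes\Phi(u)$ have the same Gram matrix. The adjoint of the resulting isometry $\mathcal H\to\mathcal H\otimes\mathcal H$ defines a bilinear map $\star$ with
\[
\|z\star z'\|\le\|z\|\|z'\|,\qquad p_s\star p_s=p_{s+1}.
\]
Fix $z_0=\sqrt3\Phi(0)$. For $z=(z_1,\dots,z_J)\in\mathcal Z^J$, put
\[
H_m(z)=\sum_{s=1}^J\Big[\lambda V_{m,s}(z_s)+U(\|z_s\|)-\eta\gamma\big\langle\mathsf s(z_s/\gamma),\ \mathsf s(z_{s-1})\star\mathsf s(z_{s-1})\big\rangle\Big].
\]
Then $\nabla_s\bar H=\nabla h_s(z_s)+i_s+o_s$, where $i_s$ and $o_s$ come from the coupling terms with indices $s$ and $s+1$. Since $\|D\mathsf s(z)\|\le(1+\|z\|^2)^{-1/2}$,
\begin{equation}
\|i_s\|\le\eta\min\{1,\|z_{s-1}\|\}\min\Big\{1,\frac{\gamma}{\|z_s\|}\Big\},\qquad\|o_s\|\le\frac{2\eta\gamma\|z_s\|}{1+\|z_s\|^2}.\label{io}
\end{equation}

Adding $J$ stages could multiply the squared dissimilarity by $J$. We avoid this by stretching the earlier stages. For $y\in\mathcal Z^J$, define
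\[
R_s=\Big(1+\sum_{j\ge s}\|y_j\|^2\Big)^{1/2},\qquad z_s(y)=\frac{y_s}{\sqrt{R_s}},\qquad\mathcal L=\sum_{s=1}^J\frac{\|y_s\|^2}{R_s^2}.
\]
From $R_s^2-R_{s+1}^2=\|y_s\|^2$ and $R_{J+1}=1$,
\begin{equation}
\tfrac12\|z_s\|^2\le R_s-R_{s+1}\le\|z_s\|^2,\qquad\mathcal L\le2\ln R_1.\label{R}
\end{equation}
In particular, $\mathcal L\le C\ell$ when $\|y\|\le90J$.

Take smooth nondecreasing scalar functions $\vartheta$ and $\Xi$ with first and second derivatives bounded by $C$. Require $\vartheta(r)=r$ for $r\le60J$ and $\vartheta\le90J$. Require $\Xi=0$ on $[0,30J]$ and $\Xi'=1$ on $[60J,\infty)$. With $\Theta(w)=\vartheta(\|w\|)w/\|w\|$ and $\Theta(0)=0$, the unscaled objectives are
\[
f^\circ_m(w)=H_m\big(z(\Theta(w))\big)+\Xi(\|w\|),\qquad w\in\mathcal Z^J.
\]
Each depends on $\sigma$ only through the view of $m$.

\begin{lemma}\label{regular}
We have $f^\circ_m(0)=0$ and $f^\circ_m\ge-2J$. The numbers $\|\nabla f^\circ_m(w)\|/\ell$ are admissible. So are the numbers $\|\nabla f^\circ_m(w)-\nabla f^\circ_m(w')\|/(\ell^4\|w-w'\|)$ for $w\ne w'$.
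\end{lemma}
\begin{proof}
The first two claims follow from $V_{m,s}\ge0$, $U\ge-1$ and $\eta\gamma\le1$. The first and second derivatives of $\Theta$ and $\Xi(\|\cdot\|)$ are bounded, so it suffices to treat $H_m(z(y))$ on $\|y\|\le90J$.

The function $R_s$ has gradient and Hessian of norm at most one. For unit $v,v'$, the product rule gives
\[
\sqrt{R_s}\,\big(\|Dz_s[v]\|+\|D^2z_s[v,v']\|\big)\le C\big(\|v_s\|+\|v'_s\|+\|y_s\|/R_s\big).
\]
The squares of the right side sum to at most $C\ell$. Put $|x|_*^2=\sum_s\|x_s\|^2/R_s\le\|x\|^2$. By Cauchy--Schwarz,
\begin{equation}
\|Dz^\top x\|+\|D^2z[v,\cdot]^\top x\|\le C\sqrt\ell\,|x|_*.\label{pull}
\end{equation}
By \eqref{R}, $\min\{1,\|z_{s-1}\|^2\}/R_s\le C\ln(R_{s-1}/R_s)$ for $s\ge2$. Hence $|(i_s)_s|_*^2\le C\ell$. All other parts of $\nabla_sH_m$ are bounded by $\|z_s\|$ times admissible numbers, and $\sum_s\|z_s\|^2/R_s=\mathcal L$. So the numbers $|\nabla H_m|_*/\sqrt\ell$ are admissible, and \eqref{pull} gives the gradient claim.

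The Hessian of $H_m(z(y))$ applied to $v$ is
\[
Dz^\top\,\nabla^2H_m\,Dz[v]+D^2z[v,\cdot]^\top\nabla H_m.
\]
In $\nabla^2H_m$, the terms $V_{m,s}$ form a block-diagonal matrix controlled by Lemma~\ref{cone}(a). The rest is block tridiagonal with norm at most $C(1+\eta/\gamma)\le C\ell^3$. The vector $Dz[v]$ does not depend on $m$, so \eqref{pull} shows that the norms of these Hessian-vector products, divided by $\ell^4$, are admissible.

The Hessians exist off the subspaces $\{y_s=0\}$, which have codimension at least two. Integrating along segments that avoid them, and using continuity of the gradients, proves the last claim.
\end{proof}

\subsection{Stationary points reveal the configuration}
\begin{lemma}\label{decode}
There is an absolute $c_2>0$ such that $\|\nabla\bar f^\circ(w)\|\le c_2\ell^{-4}$ implies $\|z_J(w)-\sqrt3p_J\|<1/2$.
\end{lemma}
\begin{proof}
\emph{Step 1: the point is bounded.} By homogeneity of $\bar V$ and \eqref{io}, $\langle\nabla_s\bar H,z_s\rangle\ge\|z_s\|^2-7$. Also $Dz_s[y]=\frac12(1+R_s^{-2})z_s$. With \eqref{R}, this gives
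\[
\langle\nabla(\bar H\circ z)(y),y\rangle\ge\tfrac12\sum_s\|z_s\|^2-7J\ge\tfrac12(\|y\|-1)-7J.
\]
The right side is at least $\|y\|/4$ for $\|y\|\ge30J$. Thus the radial derivative of $\bar f^\circ$ is at least $1/4$ for $\|w\|\ge30J$. We may therefore take $w=y$ with $\|y\|<30J$, where $\bar f^\circ=\bar H\circ z$.

\emph{Step 2: undoing the stretching.} Let $x=\nabla\bar f^\circ(y)$. The chain rule gives
\begin{equation}
x_s=\frac{\nabla_s\bar H}{\sqrt{R_s}}-\mu_sy_s,\qquad\mu_s=\sum_{j\le s}\frac{\langle\nabla_j\bar H,z_j\rangle}{2R_j^2},\qquad\mu_0=0.\label{chain}
\end{equation}
Taking the inner product of the first identity with $y_s$ yields
\[
\mu_s\,\frac{R_s^2+R_{s+1}^2}{2R_s^2}=\mu_{s-1}+\frac{\langle x_s,y_s\rangle}{2R_s^2}.
\]
The fraction on the left is at least $\max\{R_{s+1}/R_s,1/2\}$. Therefore
\[
|\mu_s|\max\{R_{s+1},R_s/2\}\le|\mu_{s-1}|R_s+\frac{\|x_s\|\|y_s\|}{2R_s}.
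\]
Iterating and applying Cauchy--Schwarz gives $|\mu_s|R_s\le\|x\|\sqrt{\mathcal L}$. Substituting in \eqref{chain},
\begin{equation}
\nu\triangleq|\nabla\bar H|_*\le(1+\mathcal L)\|x\|\le\eta\gamma.\label{nu}
\end{equation}
The last inequality holds once $c_2$ is small in terms of $\eta$ and $c_1$.

\emph{Step 3: the last large block is correct.} Let $j\in\{0,\dots,J\}$ be the largest index with $\|z_j\|>1$, and put $Z^2=\sum_{s>j}\|z_s\|^2$. For $s>j$, Lemma~\ref{stage}(a) and \eqref{io} give
\[
c\|z_s\|\le\|\nabla_s\bar H\|+\eta\min\{1,\|z_{s-1}\|\}+2\eta\|z_s\|.
\]
For these $s$, \eqref{R} gives $R_s\le1+Z^2$. Taking Euclidean norms over $s>j$, we get $cZ\le(\nu+3\eta)(1+Z)$. For small $\eta$ this forces $Z\le1$, so $R_{j+1}\le2$.

If $j\ge1$, then $R_j\le2+\|z_j\|^2$. By Lemma~\ref{stage}(a) and \eqref{io},
\[
c\|z_j-\sqrt3p_j\|\le\nu\sqrt{R_j}+2\eta\gamma\le\nu\big(4+\|z_j-\sqrt3p_j\|\big)+2\eta\gamma.
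\]
For small $\eta$, \eqref{nu} then gives
\begin{equation}
\|z_j-\sqrt3p_j\|\le C\eta\gamma,\label{close}
\end{equation}
with $C$ independent of $\eta$. For $j=0$ the same bound follows from \eqref{dist}.

\emph{Step 4: that block is the final one.} Suppose $j<J$. By \eqref{close}, $\mathsf s(z_j)\star\mathsf s(z_j)$ is within $C\eta\gamma$ of $\frac34p_{j+1}$. Hence $\nabla_{j+1}\bar H$ is within $C\eta\gamma$ of $\nabla(h_{j+1}-b_{j+1})(z_{j+1})$. Lemma~\ref{stage}(b) now gives
\[
c\gamma-C\eta\gamma\le\|\nabla_{j+1}\bar H\|\le\sqrt2\,\nu\le\sqrt2\,\eta\gamma.
\]
This is false for small $\eta$. So $j=J$, and \eqref{close} proves the lemma.
\end{proof}

\subsection{Completing the proof}
Identify $\mathcal Z^J$ with $\mathbb R^d$. Set $f_m(\w)=Ar\,f^\circ_m(\w/r)$, where $r=\Delta/(2AJ)$. By Lemma~\ref{regular}, each initial gap is at most $\Delta$. The mean-square dissimilarity is at most the mean-square gradient norm. So the same lemma gives Assumptions 1--3 whenever $CA\ell\le B$ and $CA\ell^4/r\le\delta$. Since $J\le Ck\ell$, both conditions hold for
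\[
A^2=c\,\ell^{-5}\min\{B^2,\delta\Delta/k\}.
\]

Draw $\sigma$ uniformly and independently of $\mathcal U$. The set $\mathcal U$ is itself one of the indices $a$, and $\sigma_{\mathcal U}$ is in the view of no device in $\mathcal S$. Thus the input of the protocol is determined by $\mathcal U$ and $(\sigma_a)_{a\ne\mathcal U}$. Given these, $\sigma$ is uniform on at least two configurations, by Lemma~\ref{comb}(a).

By \eqref{dist} and the choice of $J$, the vectors $p_J$ of distinct configurations have inner product at most $e^{-4}$, so they are more than $1$ apart. By Lemma~\ref{decode}, any given $\hat\w$ satisfies $\|\nabla F(\hat\w)\|\le c_2A\ell^{-4}$ for at most one configuration. Hence
\[
\E\|\nabla F(\hat\w)\|^2\ge\tfrac12c_2^2A^2\ell^{-8}.
\]
Some fixed $\sigma$ attains at least this average, which proves Theorem~\ref{lower}.\hfill$\square$

\section{Proof of Theorem \ref{upper}}
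Since $F_{\mathcal S}$ is smooth and bounded below, some $\hat\w$ has $\|\nabla F_{\mathcal S}(\hat\w)\|\le B$. Assumption 2 gives $\|\nabla F(\hat\w)\|\le B+\theta G$, and \eqref{worst} gives $\|\nabla F(\hat\w)\|\le B+\sqrt{2\theta}\,\kappa$. So $\|\nabla F(\hat\w)\|\le3B$ for every silent set. This settles the case $\delta\Delta\ge kB^2$.

Otherwise $\beta<1$, and we analyze the iteration of Section~\ref{design}. From $B^2\le\theta\kappa^2\le\theta\bar L\Delta\le\delta\Delta$ we also get $\beta\ge1/k$.

Given $\mathcal R$ and $m_1,\dots,m_{t-1}$, the index $m_t$ is uniform on the set $\mathcal R_t$ of the $2k-t+1$ remaining members of $\mathcal R$. At points determined by this history, $\nabla\Psi_t$ is therefore unbiased for $\nabla\Psi$. For any vector $\mathbf a$, its variance is at most
\[
\frac{2k}{N^2}\sum_{m\in\mathcal R_t}\|\nabla f_m-\mathbf a\|^2.
\]
The choices $\mathbf a=\mathbf 0$ and $\mathbf a=\nabla F$ bound the variance by $4B^2$. In the same way, $\nabla\Psi_t(\w)-\nabla\Psi_t(\w')$ has variance at most $4\delta^2\|\w-\w'\|^2$. By Cauchy--Schwarz, $\Psi$ is $2\delta$-smooth.

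Let $\mathbf e_t=\mathbf v_t-\nabla\Psi(\w_t)$ and $\mathbf d_t=\w_{t+1}-\w_t$. Put $X=\sum_{t=t_0}^k\E\|\mathbf e_t\|^2$ and $Y=\sum_{t=t_0}^k\E\|\mathbf d_t\|^2$. With $\mathbf n_t=\nabla\Psi_t-\nabla\Psi$, recursion \eqref{storm} reads
\[
\mathbf e_t=(1-\beta)\mathbf e_{t-1}+\beta\mathbf n_t(\w_t)+(1-\beta)\big(\mathbf n_t(\w_t)-\mathbf n_t(\w_{t-1})\big).
\]
The last two terms have conditional mean zero, so
\[
\E\|\mathbf e_t\|^2\le(1-\beta)\E\|\mathbf e_{t-1}\|^2+8\beta^2B^2+8\delta^2\E\|\mathbf d_{t-1}\|^2.
\]
Also $\E\|\mathbf e_{t_0}\|^2\le8B^2/k$. Summing over $t$, and using $\beta\ge1/k$ and $8\delta^2/\beta=\mu^2/32$,
\begin{equation}
X\le16\beta kB^2+\mu^2Y/32.\label{X}
\end{equation}

The minimum in \eqref{prox} exists because $F_{\rm c}$ is bounded below. Comparing it with the value at $\w_t$, and using $\delta\le\mu/8$,
\[
F(\w_{t+1})-F(\w_t)\le\Big(\delta-\frac\mu2\Big)\|\mathbf d_t\|^2+\|\mathbf e_t\|\|\mathbf d_t\|\le-\frac\mu4\|\mathbf d_t\|^2+\frac2\mu\|\mathbf e_t\|^2.
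\]
Telescoping gives $\mu^2Y\le4\mu\Delta+8X$. Together with \eqref{X} and $\mu\Delta=16\beta kB^2$, this yields $X+\mu^2Y\le C\beta kB^2$.

Finally, stationarity in \eqref{prox} gives $\|\nabla F(\w_{t+1})\|\le(\mu+2\delta)\|\mathbf d_t\|+\|\mathbf e_t\|$. There are at least $k/2$ candidate outputs, so
\[
\E\|\nabla F(\hat\w)\|^2\le C\beta B^2=C(B\delta\Delta/k)^{2/3}.
\]
This proves Theorem~\ref{upper}.\hfill$\square$

\section{Proof of Corollary \ref{cor}}
(i) Here $\delta\Delta/k=L\Delta/N$. As a function of real $k$, the ratio $B^2/k$ is nondecreasing, and $B^2=L\Delta/N$ at $k=k_0$. So $B^2\le L\Delta/N$ for $k\le k_0$, and $L\Delta/N\le(k_0/k)B^2$ for $k\ge k_0$. Both claims follow from Theorems~\ref{lower} and~\ref{upper}.

(ii) Here $B^2=\kappa^2k/N$ and $\delta\Delta/k=\bar L\Delta/\sqrt{Nk}$, so Theorem~\ref{upper} is the upper bound in \eqref{law}. The two quantities are equal at $k_*=N^{1/3}(\bar L\Delta/\kappa^2)^{2/3}\ge1$. The floor is nondecreasing in $k$, because a protocol can ignore additional random devices. Applying Theorem~\ref{lower} with $\min\{k,\lfloor k_*\rfloor\}$ silent devices gives the lower bound.\hfill$\square$

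\begin{thebibliography}{99}
\bibitem{yang} K. Yang, T. Jiang, Y. Shi, and Z. Ding, ``Federated learning via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{source} M. F. Ul Abrar and N. Michelusi, ``Non-convex over-the-air heterogeneous federated learning: A bias--variance trade-off,'' arXiv:2510.26722, 2025.
\bibitem{journal} M. F. Ul Abrar and N. Michelusi, ``Biased federated learning under wireless heterogeneity,'' arXiv:2503.06078, 2025.
\bibitem{xiang} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832, 2026.
\bibitem{morishita} G. Morishita, ``Who trains matters: Federated learning under enrollment and participation selection biases,'' arXiv:2604.26604, 2026.
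\bibitem{jmt} S. K. Jha, P. Mayekar, and H. Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
\bibitem{jha} S. K. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{yuan} H. Yuan, W. Morningstar, L. Ning, and K. Singhal, ``What do we mean by generalization in federated learning?'' in \emph{Proc. ICLR}, 2022.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{Proc. COLT}, 2019.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{Proc. ICML}, 2023.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
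\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{ito} M. Ito, A. Saito, and T. Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE GLOBECOM}, 1987.
\bibitem{js} T. Januszkiewicz and J. \'Swi\k{a}tkowski, ``Hyperbolic Coxeter groups of large dimension,'' \emph{Comment. Math. Helv.}, vol. 78, 2003.
\bibitem{brukhim} N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, ``A characterization of multiclass learnability,'' in \emph{Proc. IEEE FOCS}, 2022, arXiv:2203.01550.
\bibitem{bourgain} J. Bourgain, ``The metrical interpretation of superreflexivity in Banach spaces,'' \emph{Israel J. Math.}, vol. 56, 1986.
\bibitem{raj} D. Raj, ``Some estimators in sampling with varying probabilities without replacement,'' \emph{J. Amer. Statist. Assoc.}, vol. 51, 1956.
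\bibitem{storm} A. Cutkosky and F. Orabona, ``Momentum-based variance reduction in non-convex SGD,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{spam} A. Karagulyan, E. Shulgin, A. Sadiev, and P. Richt\'arik, ``SPAM: Stochastic proximal point method with momentum variance reduction for non-convex cross-device federated learning,'' arXiv preprint, 2024.
\bibitem{ll} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, vol. 55, 1986.
\end{thebibliography}

\end{document}
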